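# Width-Independent Quantum Speedups in Packing Semidefinite Programming via Square-Root Multi-Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum optimization algorithms based on Gibbs sampling pay a polynomial in a scale parameter $\gamma=Rr/\varepsilon$, which often grows with the dimension. We remove this parameter for packing semidefinite programs in factored form: maximize $\sum_i x_i$ subject to $\sum_i x_iQ_iQ_i^{\mathsf T}\preceq I$ and $x\ge0$. Given QRAM and quantum queries to the entries of $Q_1,\dots,Q_m\in\mathbb R^{n\times k}$, we find a solution of relative error $\varepsilon$, with an implicit dual certificate, in time
$$\widetilde O\big(n\sqrt{mk}/\varepsilon^{2}+kn^{3/2}/\varepsilon^{8}\big).$$
Classical algorithms need $\Omega(mnk)$ queries. For $k=1$, $n^{-1/2}\le\varepsilon\le1/4$ and $m\ge Cn/\varepsilon^2$, we prove that finding a solution takes $\widetilde\Omega(n\sqrt m/\varepsilon^2)$ quantum queries, matching the leading term. The main tools are a multi-Gibbs sampler with constant distortion and cost proportional to $\sqrt\beta$ for small exponents, and an update rule that keeps all its exponents small.

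## 1 Introduction

Packing and covering problems are among the most useful linear programs (LPs). Their matrix version is the following pair of semidefinite programs (SDPs), defined by nonzero positive semidefinite $n\times n$ matrices $A_1,\dots,A_m$:
$$\mathrm{OPT}=\max\Big\{\sum_i x_i:\ x\ge0,\ \sum_i x_iA_i\preceq I\Big\}=\min\big\{\operatorname{Tr}Y:\ Y\succeq0,\ \langle A_i,Y\rangle\ge1\ \forall i\big\}.\tag{1}$$
Constraints of constant rank already include the standard relaxation of multicast beamforming (Sidiropoulos et al., 2006).

Classically, these problems have *width-independent* solvers, whose cost does not depend on the magnitude of the data or the solution. Luby & Nisan (1993) showed this for LPs and Jain & Yao (2011) for SDPs. When factorizations $A_i=Q_iQ_i^{\mathsf T}$ are given, the time at fixed accuracy is nearly linear in their size (Peng et al., 2016; Allen-Zhu et al., 2016).

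Quantum SDP solvers have square-root dependence on $m$ and $n$ (Brandão & Svore, 2017; van Apeldoorn & Gilyén, 2019). However, they are polynomial in $\gamma$, the product of bounds $R,r$ on the primal and dual solutions divided by the additive error. The sublinear classical solver of Brandão et al. (2026) depends on the same scale. Relative error $\varepsilon$ in (1) corresponds to $\gamma\ge\mathrm{OPT}\cdot\max_i\|A_i\|/\varepsilon$. This is already $n/\varepsilon$ for projectors onto a tight frame of unit vectors. For LPs with many more constraints than variables, Apers & Gribling (2023) and Objois & Vladu (2025) obtain speedups by sampling rows instead.

For matrix games, Bouland et al. (2023) and Gao et al. (2023) reached the leading term $\sqrt{m+n}/\varepsilon^{2.5}$. The paper *Quantum Speedups in Linear Programming via Sublinear Multi-Gibbs Sampling*, cited below as [MG], proposes to lower this exponent by drawing many Gibbs samples at a cost sublinear in the inverse temperature $\beta$. Its sampling theorem does not hold for general inputs (Proposition 3.3), and we do not use it. Its idea is nevertheless our starting point. We identify a regime in which the cost is $\sqrt\beta$, and design a solver for (1) that stays in this regime.

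### 1.1 Our results

Throughout, the input consists of factors $Q_i\in\mathbb R^{n\times k}$, accessed by entry queries. Time bounds assume QRAM, and $C$ denotes a sufficiently large constant.

**Theorem 1.1** (Informal version of Corollary 4.2). *A quantum algorithm solves (1) to relative error $\varepsilon$ with probability at least $2/3$ in time $\widetilde O(n\sqrt{mk}/\varepsilon^2+kn^{3/2}/\varepsilon^8)$. It returns $x$ explicitly and $Y$ implicitly.*

No bound on norms, width, condition number or sparsity is assumed. To our knowledge, this is the first width-independent quantum SDP solver with sublinear running time. For $m=n$, $k=1$ and fixed $\varepsilon$, it takes time $\widetilde O(n^{3/2})$ on an input of size $n^2$.

**Theorem 1.2** (Informal version of Theorem 4.3). *For $k=1$, $n^{-1/2}\le\varepsilon\le1/4$ and $m\ge Cn/\varepsilon^2$, finding such an $x$ requires $\widetilde\Omega(n\sqrt m/\varepsilon^2)$ quantum queries. For every $k$, with $\varepsilon=1/4$ and $m\ge Cn$, it requires $\widetilde\Omega(n\sqrt{mk})$.*

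For rank-one constraints and this range of $\varepsilon$, the time complexity is therefore $\widetilde\Theta(n\sqrt m/\varepsilon^2)$ when $m\ge Cn/\varepsilon^{12}$. The same formula gives the query complexity when $m\ge Cn^2$. We do not claim that the additive term in Theorem 1.1 is optimal.

**Theorem 1.3** (Informal version of Theorem 3.2). *Given a $\beta$-amplitude-encoding of $u\in\mathbb R^m_{\ge0}$ with polylogarithmic entries, one can draw $N$ samples from a distribution within a constant factor of the Gibbs distribution of $u$ using $\widetilde O(\sqrt\beta(\sqrt{mN}+N))$ queries.*

**Table 1: Complexity of packing SDPs.** In the second row, $s$ is the row sparsity and queries are to the $A_i$.

| Approach | Type | Complexity |
|---|---|---|
| Peng et al. (2016); Allen-Zhu et al. (2016) | Classical | $\widetilde O(mnk\cdot\mathrm{poly}(1/\varepsilon))$ |
| van Apeldoorn & Gilyén (2019) | Quantum | $\widetilde O((\sqrt m+\sqrt n\gamma)s\gamma^4)$ |
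| Corollary 4.2 | Quantum | $\widetilde O(n\sqrt{mk}/\varepsilon^2+kn^{3/2}/\varepsilon^8)$ |
| Theorem 4.3(a), $k=1$, in the range above | Quantum | $\widetilde\Omega(n\sqrt m/\varepsilon^2)$ |
| Theorem 4.3(c) | Classical | $\Omega(mnk)$ |

### 1.2 Main techniques

**Small exponents.** An amplitude-encoding represents $u_i$ by a coin of bias $u_i/\beta$. Estimating $u_i$ to constant error costs about $\sqrt{\beta(1+u_i)}$ queries. If every $u_i$ is polylogarithmic, both stages of the multi-sampling method of Hamoudi (2022) and Gao et al. (2023) gain a square root.

**One Gibbs distribution for each scale.** As in Luby & Nisan (1993), we only increase variables that have slack. As in Wang et al. (2015), each step treats one random dyadic scale $h$ of slack. We keep a *separate* exponent vector for each scale, and a matrix martingale argument shows that all exponents stay logarithmic.

At scale $h$, up to logarithms, the inverse temperature is $h/\varepsilon$. We call the sampler $h/\varepsilon$ times, for $n/(h\varepsilon)$ samples each, and one coin flip costs $\sqrt{nk}/h$. The scale cancels in the total cost:
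$$\frac h\varepsilon\cdot\sqrt{\frac h\varepsilon}\cdot\sqrt{\frac{mn}{h\varepsilon}}\cdot\frac{\sqrt{nk}}h=\frac{n\sqrt{mk}}{\varepsilon^2}.\tag{2}$$
A sampler linear in $\beta$ would give the exponent $2.5$ here, and one costing $\beta^{3/4}$ would give $2.25$.

**A reusable description of the matrix Gibbs state.** We sketch the matrix exponential by random vectors, following Arora & Kale (2007). We compute them with noisy quantum matrix–vector products, in the spirit of Chen et al. (2025). The noise changes $\langle A_i,\rho\rangle$ by a small multiple of $\langle A_i,\rho+I/n\rangle$. Adding a small multiple of $I/n$ to the dual solution absorbs this error, however large $A_i$ is.

## 2 Preliminaries

### 2.1 Notations

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $|x|=\sum_ix_i$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. The notations $\widetilde O,\widetilde\Omega$ hide polylogarithmic factors in the parameters. For a density matrix $\rho$, define
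$$c_i=1+\frac{\operatorname{Tr}A_i}{n},\qquad \sigma_\rho(i)=\frac{1-\langle A_i,\rho\rangle}{c_i}\le1 .$$
We call $\sigma_\rho(i)$ the *slack* of $i$.

### 2.2 Quantum computation

**Input model.** One query maps $|i,j,l\rangle|z\rangle$ to $|i,j,l\rangle|z\oplus(Q_i)_{jl}\rangle$. Numbers have polylogarithmically many bits, and we suppress arithmetic rounding as usual.

**QRAM.** We use memory that is written classically and read in superposition. A vector $w\in\mathbb R^d$ can be *stored* in time $\widetilde O(d)$. After that, reading an entry or preparing $\sum_j(|w_j|/\|w\|)|j\rangle$ takes time $\widetilde O(1)$ (Kerenidis & Prakash, 2017).

**Complexity measure.** Time counts gates, queries and QRAM operations. "With high probability" (w.h.p.) means that the failure probability can be made any prescribed inverse polynomial at logarithmic cost. Measurements inside subroutines are deferred when necessary.

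### 2.3 Basic quantum algorithms

A maximum of $d$ entries can be found w.h.p. in time $\widetilde O(\sqrt d)$ (Dürr & Høyer, 1996). If a circuit accepts with probability at least $p$, then $\widetilde O(1/\sqrt p)$ calls suffice w.h.p. to sample its output conditioned on acceptance (Brassard et al., 2002).

**Theorem 2.1** (Mean estimation; Kothari & O'Donnell, 2023). *Let a circuit of time $T_X$ output a real random variable $X$, and let $q\ge1$. One can estimate $\mathbb EX$ to error $\|X\|_2/q$ with probability $1-\xi$ in time $\widetilde O(qT_X\log(1/\xi))$, without knowing $\|X\|_2$.*

For example, take $X=nk(Q_i)_{jl}^2$ with $(j,l)$ uniform. Then $\mathbb EX=\operatorname{Tr}A_i$ and $\|X\|_2\le\sqrt{nk}\operatorname{Tr}A_i$. Thus $c_i$ can be estimated to within $1\%$ w.h.p. in time $\widetilde O(\sqrt{nk})$.

**Lemma 2.2** (Inner products; proved in Appendix A). *Suppose we can query $v\in\mathbb R^d$ and have stored $w\in\mathbb R^d$. Let $q\ge1$.*

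*(a) A circuit of time $\widetilde O(\sqrt d+q)$ outputs $\hat a$ with $\|\hat a-v^{\mathsf T}w\|_4\le\|v\|\|w\|/q$.*

*(b) An algorithm of expected time $\widetilde O(\sqrt d+q)$ outputs $\hat a$ with $\mathbb E\hat a=v^{\mathsf T}w$ and $\|\hat a-v^{\mathsf T}w\|_2\le\|v\|\|w\|/q$.*

### 2.4 Matrix concentration

**Lemma 2.3** (Adapted from Tropp, 2011). *Let $X_1,X_2,\dots$ be adapted $d\times d$ matrices with $0\preceq X_a\preceq\theta I$, and let $E_a$ be the expectation of $X_a$ given the past. With probability at least $1-2de^{-\kappa}$, all partial sums satisfy*
$$\sum X_a\preceq2\sum E_a+\kappa\theta I,\qquad \sum E_a\preceq2\sum X_a+2\kappa\theta I .$$

*Proof.* Scale to $\theta=1$. Conditionally on the past, $\log\mathbb Ee^{X_a}\preceq2E_a$ and $\log\mathbb Ee^{-X_a}\preceq-E_a/2$. By Lieb's concavity theorem, $\operatorname{Tr}\exp\sum(X_a-2E_a)$ and $\operatorname{Tr}\exp\sum(E_a/2-X_a)$ are supermartingales starting at $d$. Apply the maximal inequality at level $e^\kappa$. ∎

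### 2.5 Quantum access to exponents

Following Gao et al. (2023), a *$\beta$-amplitude-encoding* of $u\in[0,\beta]^m$ is a circuit that accepts input $i$ with probability $u_i/\beta$. The *Gibbs distribution* of $u$ is proportional to $e^{u_i}$.

## 3 Sketching and Multi-Gibbs Sampling Algorithms

We first build a fast test for slack. Acceptance probabilities of such tests will form the exponents given to the sampler.

### 3.1 Pre-processing

Let $x\ge0$ and $H=\sum_ix_iA_i\preceq DI$, with $D$ a positive integer. Write $H=FF^{\mathsf T}$, where $F$ consists of the blocks $\sqrt{x_i}Q_i$ with $x_i>0$. Pad $F$ with zero columns so that it has $p\ge n$ columns.

A *noisy product* with $H$ multiplies by $F^{\mathsf T}$ and then by $F$. Each coordinate is computed by an independent call to Lemma 2.2(b).

---

**Algorithm 1** $\mathsf{Sketch}(x,D,h)$

1. Set $K=\lceil C/h^2\rceil$ and $q=4(nD\sqrt K)^{1/2}$. Let $P$ be the Taylor polynomial of $\exp(H/2D)$ of degree $\Theta(\log(DK))$.
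2. Draw $K$ independent standard Gaussian vectors. Apply $P$ to each of them $D$ times, using noisy products with parameter $q$.
3. Rescale the results $w_1,\dots,w_K$ by a common factor so that $\sum_j\|w_j\|^2=K$, and store this list.
4. Repeat steps 2–3 to obtain logarithmically many independent lists.

---

**Theorem 3.1.** *Let $h\in(0,1]$ and $\rho=e^H/\operatorname{Tr}e^H$. Algorithm 1 takes expected time $\widetilde O(p\sqrt n\,D^{3/2}h^{-5/2})$. There is a circuit $\mathsf{Test}$ of time $\widetilde O(\sqrt{nk}/h)$ that depends on $x$ only through the stored lists. W.h.p. over the lists, for every $i$ it accepts w.h.p. if $\sigma_\rho(i)\ge h$, and rejects w.h.p. if $\sigma_\rho(i)\le h/2$.*

### 3.2 Sampling

Let $V$ be a $\beta$-amplitude-encoding of $u\in[0,\Lambda]^m$, where $\beta,\Lambda\ge1$. Let $W_i=e^{\hat u_i}$, where $\hat u_i\in[0,\Lambda]$ is an estimate that is within $0.05$ of $u_i$ except with probability $e^{-2\Lambda}/100$. Each use of $W_i$ below is a fresh estimate.

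---

**Algorithm 2** $\mathsf{MultiGibbs}(V,\Lambda,N)$

1. Estimate the mean of $W_i$ over uniform $i$ to within $1\%$. Call the result $\hat Z$, and set $\theta=m\hat Z/N$.
2. Let $a_i=\mathbb E\min\{1,W_i/\theta\}$. Estimate $a=\sum_ia_i$ to within a factor $2$. Draw $\widetilde\Theta(a)$ samples from $(a_i/a)_i$, forming a set $S$.
3. For $i\in S$, compute $b_i\in[e^{u_i},2e^{u_i}]$. For other $i$, let $b_i=0$.
4. Propose $i$ with probability proportional to $\theta+b_i$, and accept with probability $\min\{1,W_i/(2\theta+2b_i)\}$. Use amplitude amplification to obtain $N$ accepted samples. Return them and $\hat Z$.

---

**Theorem 3.2.** *W.h.p., steps 1–3 determine $\hat Z$ and a distribution $\pi$ with*
$$\frac{e^{u_i}}{2m}\le\hat Z\pi_i\le\frac{2e^{u_i}}m\qquad\text{for all } i,$$
*and step 4 returns $N$ independent samples from $\pi$. The time is that of $\widetilde O(\Lambda^{3/2}\sqrt\beta(\sqrt{mN}+N))$ calls to $V$.*

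Without a bound on the exponents, the cost cannot be sublinear in $\beta$.

**Proposition 3.3.** *Let $m=2$, $\beta\ge4$ and $N\ge C$. Suppose an algorithm, given any $\beta$-amplitude-encoding, returns with probability $0.99$ a list of $N$ independent samples from a distribution within total variation distance $1/(100N)$ of the Gibbs distribution. Then it makes $\Omega(\beta\sqrt N)$ queries.*

For $\beta=\widetilde\Theta(N^2)$, this contradicts the bound $\widetilde O(\beta^{3/4}\sqrt{mN})$ in Theorem 3.2 of [MG]. That proof rescales a block-encoding up to the edge of its spectrum at constant cost (Lemma 2.4 there), which is not possible in general.

## 4 Solving Packing Semidefinite Programs

### 4.1 The setup

We first compare $\mathrm{OPT}$ with $1$. Let $\varepsilon\le1/4$ be a power of two. The *scales* are $h=1,1/2,\dots,\varepsilon$, and $J$ is their number. Set
$$\kappa=C\ln\frac{mnk}\varepsilon,\quad B=\Big\lceil\frac\kappa\varepsilon\Big\rceil,\quad b=\lceil n\kappa\rceil,\quad \delta_h=\frac h{2400B},\quad T=\Big\lceil\frac{14400J^2\kappa B}\varepsilon\Big\rceil .$$

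Step $t$ starts from a sparse vector $x_t$. Write $H_t=\sum_ix_{t,i}A_i$, $\rho_t=e^{H_t}/\operatorname{Tr}e^{H_t}$ and $\sigma_t=\sigma_{\rho_t}$. The step chooses a scale $h_t$ and builds a circuit $\mathsf{Test}_t$. Let $\alpha_t(i)$ be the exact probability that this circuit accepts $i$, and define
$$u^h_t(i)=\delta_h\sum_{s<t:\ h_s=h}\alpha_s(i).$$

These vectors are never written down. To encode $u_t^h$, choose $s\in\{0,\dots,T-1\}$ uniformly. Run $\mathsf{Test}_s$ if $s<t$ and $h_s=h$, and reject otherwise. This is a $\beta_h$-amplitude-encoding $V_t^h$ with $\beta_h=T\delta_h\ge1$. Tests of the same scale differ only in their QRAM addresses, so $V^h_t$ takes time $\widetilde O(\sqrt{nk}/h)$.

### 4.2 Quantum multiscale weight update

---

**Algorithm 3** Packing SDP decision procedure

1. Set $x=0$. Keep an initially empty queue of indices for each scale.
2. For $t=0,\dots,T-1$:
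   - Draw a uniformly random scale $h=h_t$. Run $\mathsf{Sketch}(x,2B,h)$ to obtain $\mathsf{Test}_t$.
   - If queue $h$ is empty, refill it using $\mathsf{MultiGibbs}(V_t^h,\kappa,b/\delta_h)$, and record the estimate as $\hat Z_h$.
   - Take the next $b$ indices from queue $h$. For each such $i$, run $\mathsf{Test}_t$. If it accepts, obtain a fresh estimate $\hat c\in[c_i,2c_i]$ and add $\delta_h\hat Z_h/(bn\hat c)$ to $x_i$.
   - If $|x|\ge B$, return $x/((1+\varepsilon)|x|)$.
3. Return $Y=\frac1{1-2\varepsilon}\big(\frac1T\sum_{t<T}\rho_t+\frac{2\varepsilon}nI\big)$, described by the list of updates to $x$.

---

**Theorem 4.1.** *W.h.p., Algorithm 3 returns either a feasible $x$ with $|x|=1/(1+\varepsilon)$ and $\widetilde O(n/\varepsilon^2)$ nonzero entries, or a feasible $Y$ with $\operatorname{Tr}Y=(1+2\varepsilon)/(1-2\varepsilon)$. Its expected time is $\widetilde O(n\sqrt{mk}/\varepsilon^2+kn^{3/2}/\varepsilon^8)$.*

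**Corollary 4.2.** *For $\varepsilon\in(0,1/4]$, a quantum algorithm finds feasible $x,Y$ for (1) with $\operatorname{Tr}Y\le(1+\varepsilon)|x|$, with probability at least $2/3$, in time*
$$\widetilde O\big(n\sqrt{mk}/\varepsilon^2+kn^{3/2}/\varepsilon^8\big).$$
*The vector $x$ has $\widetilde O(n/\varepsilon^2)$ nonzero entries. The matrix $Y$ is a specified combination of $I$ and Gibbs states of sparse combinations of the $A_i$. A variant uses $\widetilde O(n\sqrt{mk}/\varepsilon^2+n^{3/2}\sqrt k/\varepsilon^3+kn^2/\varepsilon^2)$ queries.*

### 4.3 Lower bounds

**Theorem 4.3.** *Let $n\ge C$. Consider algorithms that output a feasible $x$ with $|x|\ge(1-\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.*

*(a) If $k=1$, $n^{-1/2}\le\varepsilon\le1/4$ and $m\ge Cn/\varepsilon^2$, a quantum algorithm needs $\widetilde\Omega(n\sqrt m/\varepsilon^2)$ queries.*

*(b) If $\varepsilon=1/4$ and $m\ge Cn$, a quantum algorithm needs $\widetilde\Omega(n\sqrt{mk})$ queries.*

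*(c) If $\varepsilon=1/4$, a classical randomized algorithm needs $\Omega(mnk)$ queries.*

## A Inner Product Estimation

*Proof of Lemma 2.2.* We may assume $w\ne0$.

(a) Draw $j$ with probability $w_j^2/\|w\|^2$ and put $X=v_j\|w\|^2/w_j$. Then $\mathbb EX=v^{\mathsf T}w$ and $\|X\|_2\le\|v\|\|w\|$. Apply Theorem 2.1 with parameter $2q$. Also run maximum finding on the $|v_j|$, obtaining one of these entries, $\mu$. Clip the estimate to $[-\sqrt d\mu\|w\|,\sqrt d\mu\|w\|]$.

If both routines succeed, the error is at most $\|v\|\|w\|/(2q)$. In every case it is at most $2\sqrt d\|v\|\|w\|$. A total failure probability of $(4q\sqrt d)^{-4}$ gives the claim.

(b) We use randomized multilevel debiasing, as in Sidford & Zhang (2023). Let $L=\lceil\log_2d\rceil$. For $\ell<L$, let $a_\ell$ be the estimate from (a) with parameter $9\cdot2^\ell q$, and let $a_L$ be the exact value. Draw independent Bernoulli variables $\chi_\ell$ of mean $2^{-\ell}$, and output
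$$a_0+\sum_{\ell=1}^L2^\ell\chi_\ell(a_\ell-a_{\ell-1}),$$
evaluating only the terms that are needed. The expectation telescopes to $v^{\mathsf T}w$. The $L^2$ error is at most
$$\frac{\|v\|\|w\|}{9q}\Big(1+3\sum_{\ell\ge1}2^{-\ell/2}\Big)\le\frac{\|v\|\|w\|}q.$$
Each level has expected cost $\widetilde O(\sqrt d+q)$. ∎

## B Proof of the Pre-processing Theorem

For $A\succeq0$, put $s_A=\langle A,\rho+I/n\rangle$. Call a list $w_1,\dots,w_K$ *good for $A$* if, for a suitable absolute constant $C_0$,
$$\Big|\frac1K\sum_jw_j^{\mathsf T}Aw_j-\langle A,\rho\rangle\Big|\le\frac{hs_A}{100},\qquad\frac1K\sum_j\Big(w_j^{\mathsf T}Aw_j+\frac{\operatorname{Tr}A}n\|w_j\|^2\Big)^2\le C_0s_A^2.\tag{3}$$

**Lemma B.1.** *For each fixed $A\succeq0$, a list from Algorithm 1 is good for $A$ with probability at least $0.9$.*

*Proof.* **One product.** Every row and column of $F$ has squared norm at most $D$, and $\|F\|_F^2\le nD$. The estimate $\hat y$ of $F^{\mathsf T}w$ has independent coordinates, so $\operatorname{Cov}(\hat y)\preceq D\|w\|^2I/q^2$. Moreover,
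$$\mathbb E\|\hat y\|^2\le D(1+n/q^2)\|w\|^2\le2D\|w\|^2.$$
Hence the estimate of $Hw$ is unbiased, with covariance at most
$$F\operatorname{Cov}(\hat y)F^{\mathsf T}+D\,\mathbb E\|\hat y\|^2I/q^2\preceq3D^2\|w\|^2I/q^2.$$
For $M=H/2D$, the noise covariance is therefore at most $\|w\|^2I/q^2$.

**One application of $P$.** Start with $z_0=w$, compute noisy products $z_l=Mz_{l-1}+\zeta_l$, and output $\sum_lz_l/l!$. Since $\|M\|\le1/2$ and $q^2\ge4n$, we have $\mathbb E\|z_l\|^2\le2^{-l}\|w\|^2$. The $\zeta_l$ are martingale differences. In the output, $\zeta_l$ is multiplied by the truncated series $\sum_{j\ge l}M^{j-l}/j!$, of norm at most $2$. The output thus has mean $Pw$ and covariance at most $8\|w\|^2I/q^2$.

**All $D$ applications.** Let $\rho'=P^{2D}/\operatorname{Tr}P^{2D}$. The Taylor degree ensures that $\rho'$ is within a factor $1\pm K^{-1/2}$ of $\rho$ in the semidefinite order. Put $\lambda=(\operatorname{Tr}P^{2D}/n)^{1/2D}\ge1$ and $\bar P=P/\lambda$. For $0\le j\le D$,
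$$\operatorname{Tr}\bar P^{2j}\le n,\qquad\bar P^{2j}\preceq\bar P^{2D}+I=n\rho'+I.\tag{4}$$
The first bound is the power mean inequality.

For the analysis, divide the $j$-th iterate by $\lambda^j\sqrt n$ and call it $v_j$. Then $v_{j+1}=\bar Pv_j+\xi_j$. The noise $\xi_j$ has conditional mean zero and conditional covariance at most $\vartheta\|v_j\|^2I/n$, where $\vartheta=8n/q^2=1/(2D\sqrt K)$. By (4),
$$\mathbb E\|v_j\|^2\le1+\vartheta\sum_{l<j}\mathbb E\|v_l\|^2,$$
so $\mathbb E\|v_j\|^2\le(1+\vartheta)^j\le2$. Consequently $v_D=g+e$, where $g=\bar P^Dv_0$ is Gaussian with covariance $\rho'$, $\mathbb E[e\mid g]=0$, and
$$\mathbb E\,ee^{\mathsf T}\preceq\frac{2\vartheta}n\sum_{j<D}\bar P^{2j}\preceq K^{-1/2}(\rho'+I/n).$$

**Averaging.** Take $K$ independent copies $g_j+e_j$ and write $s=s_A$. With suitable absolute constants, each of the following holds with probability at least $0.99$.

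1. The average of $g_j^{\mathsf T}Ag_j$ is $\langle A,\rho\rangle\pm O(s/\sqrt K)$. This follows from $\mathbb E(g^{\mathsf T}Ag)^2\le3\langle A,\rho'\rangle^2$ and Chebyshev's inequality.
2. $\sum_j(g_j^{\mathsf T}Ag_j)^2\le C_1^2Ks^2$, by Markov's inequality.
3. $\sum_je_j^{\mathsf T}Ae_j=O(\sqrt Ks)$, again by Markov's inequality. Hence $\sum_j(e_j^{\mathsf T}Ae_j)^2=O(Ks^2)$.
4. The average of $g_j^{\mathsf T}Ae_j\cdot\mathbf 1[g_j^{\mathsf T}Ag_j\le C_1\sqrt Ks]$ is $O(s/\sqrt K)$ in absolute value. Indeed, these terms have mean zero. By Cauchy–Schwarz, their second moment is at most $C_1\sqrt Ks\,\mathbb E[e^{\mathsf T}Ae]=O(s^2)$.

Under item 2, every indicator in item 4 equals $1$. So the numbers $(g_j+e_j)^{\mathsf T}A(g_j+e_j)$ have average $\langle A,\rho\rangle\pm O(s/\sqrt K)$ and mean square $O(s^2)$.

Apply the same argument to $A=I$, for which $s_I=2$. It bounds the average of $\|g_j+e_j\|^4$ by a constant. It also shows that the normalization in step 3 of the algorithm changes these vectors by a factor $1\pm O(K^{-1/2})$. With $K=\lceil C/h^2\rceil$, both parts of (3) hold with probability at least $0.92$. ∎

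The next lemma uses nested multilevel quantum estimation, an idea of Blanchet et al. (2025).

**Lemma B.2.** *If a stored list is good for $A=QQ^{\mathsf T}$, a circuit of time $\widetilde O(\sqrt{nk}/h)$ estimates $\langle A,\rho\rangle$ to error $hs_A/50$ w.h.p.*

*Proof.* Let $f_1,\dots,f_k$ be the columns of $Q$, and choose $(j,l)\in[K]\times[k]$ uniformly. Put $a=f_l^{\mathsf T}w_j$ and $d=\|f_l\|\|w_j\|/\sqrt n$. In time $\widetilde O(2^\ell\sqrt n)$, Lemma 2.2(a) gives $a_\ell$ with $L^4$ error at most $2^{-\ell}d$. Conditionally on $(j,l)$,
$$\|a_\ell^2-a^2\|_2\le2^{-\ell}d(2|a|+d)\le2^{1-\ell}(a^2+d^2).$$

Set $X=ka^2$ and $X_\ell=ka_\ell^2$, so that $\mathbb EX=\frac1K\sum_jw_j^{\mathsf T}Aw_j$. For fixed $j$, the sum of $a^2+d^2$ over $l$ is the expression squared in (3). Therefore
$$\|X\|_2=O(\sqrt k\,s_A),\qquad\|X_\ell-X\|_2=O(2^{-\ell}\sqrt k\,s_A),\qquad|\mathbb E(X_\ell-X)|=O(2^{-\ell}s_A).$$

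Choose $L$ with $2^L=O(1/h)$ so that $|\mathbb E(X_L-X)|\le hs_A/200$, and put $X_{-1}=0$. By Theorem 2.1, each $\mathbb E(X_\ell-X_{\ell-1})$ with $0\le\ell\le L$ can be estimated to error $hs_A/(200(L+1))$ using $\widetilde O(1+2^{-\ell}\sqrt k/h)$ calls. Each level costs $\widetilde O(\sqrt{nk}/h)$. Add the estimates and use the first part of (3). ∎

*Proof of Theorem 3.1.* A noisy product costs $\widetilde O(p(\sqrt n+q)+n(\sqrt p+q))=\widetilde O(pq)$ in expectation. There are $\widetilde O(KD)$ products, which gives the stated time.

By Lemma B.1 and a Chernoff bound, w.h.p. most lists are good for $A_i$, for every $i$ simultaneously. Let $g=\langle A_i,\rho\rangle$. The median $\hat g$ of the estimates from Lemma B.2 then satisfies w.h.p.
$$|\hat g-g|\le0.02h(g+c_i-1).$$
The test also computes $\hat c$ within $1\%$ of $c_i$. It accepts if $1-\hat g\ge\frac34h\hat c$.

If $\sigma_\rho(i)\ge h$, then $g\le1$ and $1-\hat g\ge0.98hc_i$, so the test accepts. If $\sigma_\rho(i)\le h/2$, then $g\ge1-hc_i/2$. The function $g-0.02h(g+c_i-1)$ increases with $g$, so $1-\hat g\le0.52hc_i$ and the test rejects. ∎

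## C Proofs for the Multi-Gibbs Sampler

*Proof of Theorem 3.2.* The variable $\beta\cdot\mathbf 1[V\text{ accepts }i]$ has mean $u_i$ and $L^2$ norm at most $\sqrt{\beta\Lambda}$. By Theorem 2.1, one evaluation of $W_i$ costs $\widetilde O(\Lambda^{3/2}\sqrt\beta)$ calls to $V$. Its accuracy gives
$$0.94e^{u_i}\le\mathbb EW_i\le1.07e^{u_i},\qquad\mathbb EW_i^2\le2e^{2u_i}.$$
We count evaluations below. Let $Z=\frac1m\sum_ie^{u_i}$.

**Step 1.** For uniform $i$ we have $\|W_i\|_2\le\sqrt{2m}Z$. So $\widetilde O(\sqrt m)$ evaluations give $\hat Z\in[0.9Z,1.1Z]$.

**Step 2.** We have $0.94\min\{1,e^{u_i}/\theta\}\le a_i\le1.07e^{u_i}/\theta$, which implies $1/2\le a\le2N$. Estimating $a$ takes $\widetilde O(\sqrt m)$ evaluations. Each sample takes $\widetilde O(\sqrt{m/a})$ evaluations by amplitude amplification, for a total of $\widetilde O(\sqrt{mN})$. Every $i$ with $e^{u_i}\ge\theta$ has $a_i\ge0.94$, so w.h.p. all such indices belong to $S$.

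**Step 3.** This takes $\widetilde O(N)$ evaluations. Afterwards $e^{u_i}\le\theta+b_i$ for all $i$, and $\sum_i(\theta+b_i)=O(mZ(1+m/N))$.

**Step 4.** The proposal is a mixture of the uniform distribution and a stored distribution, so it can be prepared in time $\widetilde O(1)$. Conditioned on acceptance, the output law is
$$\pi_i\ \propto\ \mathbb E\min\{W_i,2\theta+2b_i\}\in[0.94e^{u_i},1.07e^{u_i}].$$
Together with the bound on $\hat Z$, this proves the claimed inequalities. The acceptance probability is $\Omega(1/(1+m/N))$. Hence $N$ independent samples take $\widetilde O(N+\sqrt{mN})$ evaluations. ∎

*Proof of Proposition 3.3.* Consider $u^\pm=(\beta/2\pm\zeta,\ \beta/2\mp\zeta)$ with $\zeta=10/\sqrt N$. The majority of $N$ samples determines the sign with probability at least $2/3$. The two vectors have encodings by controlled rotations that differ by $O(\zeta/\beta)$ in operator norm, because the encoded probabilities lie in $[1/4,3/4]$. After $t$ queries, the final states differ by $O(t\zeta/\beta)$. Thus $t=\Omega(\beta\sqrt N)$. ∎

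## D Proof of the Main Theorem

*Proof of Theorem 4.1.* We track the constraint and the objective together, using matrices of order $n+1$:
$$\widetilde A_i=\frac{A_i\oplus1}{nc_i},\qquad\omega_t^h(i)=\frac{e^{u^h_t(i)}}m,\qquad S^h_t=\sum_i\omega^h_t(i)\widetilde A_i,\qquad G_t=H_t\oplus|x_t|.$$
Since $nc_i=n+\operatorname{Tr}A_i$, we have $\|\widetilde A_i\|\le1$ and $\langle\widetilde A_i,I_n\oplus n\rangle=1$. We prove that w.h.p. the following invariants hold throughout:

- **(I1)** $\ln\operatorname{Tr}e^{H_t}\le\ln n+|x_t|$.
- **(I2)** If $|x_t|<B$, then $\|S_t^h\|\le150B$ for every scale $h$.

Both hold at $t=0$. If they hold at the start of an executed step, then $G_t\preceq2BI$, and
$$\sum_i\omega^h_t(i)=\langle S_t^h,I_n\oplus n\rangle\le300nB,\qquad u_t^h(i)\le\ln(300mnB)\le\kappa.\tag{5}$$
So the hypotheses of Theorems 3.1 and 3.2 are met at that step.

**The random increments.** Reveal a queued index only when it is used. Given the history, it is then a fresh sample from its queue's distribution $\pi$. We may assume that each fresh $\hat c$ lies in $[c_i,2c_i]$, since this changes the law of the process only by the total failure probability. For the concentration bounds, set all later increments to zero once an invariant, a sketch or a sampler call fails.

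Fix a step $t$, and drop the index $h=h_t$ from $\delta_h,\hat Z_h,\omega_t^h,S_t^h$. A queue lasts for $1/\delta$ steps of its scale, during which each exponent increases by at most $1$. Theorem 3.2 gives
$$\frac{\omega_t(i)}{2e}\le\hat Z\pi_i\le2\omega_t(i).$$
In particular, $\hat Z\le600nB$. Each of the $b$ trials adds to $G_t$ either zero or $\frac{\delta\hat Z}b\frac{c_i}{\hat c}\widetilde A_i$, which has norm at most $h/(4\kappa)$. The sum $E_t$ of the conditional expectations of these increments satisfies
$$\frac\delta{4e}\sum_i\omega_t(i)\alpha_t(i)\widetilde A_i\preceq E_t\preceq2\delta S_t.\tag{6}$$

Apply Lemma 2.3 to each step with $\theta=h/(4\kappa)$, and to the whole sequence of trials with $\theta=1$. W.h.p., for all $t$,
$$G_{t+1}-G_t\preceq2E_t+\frac{h_t}4I,\qquad\sum_{s\le t}E_s\preceq2G_{t+1}+2\kappa I.\tag{7}$$
Also w.h.p., every index accepted in a trial has slack greater than $h_t/2$. We assume these events and continue by induction.

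**Preserving (I1).** Let $\Delta=H_{t+1}-H_t$. By (I2), (6) and (7),
$$\|\Delta\|\le600\delta B+h/4=h/2.$$
Thus $e^\Delta\preceq I+(1+h/2)\Delta$. Each accepted index has $\langle A_i,\rho_t\rangle\le1-h/2$. The Golden–Thompson inequality now gives
$$\ln\frac{\operatorname{Tr}e^{H_{t+1}}}{\operatorname{Tr}e^{H_t}}\le(1+h/2)\langle\Delta,\rho_t\rangle\le|x_{t+1}|-|x_t|.$$

**Preserving (I2).** Since $e^z-1\le2z$ on $[0,1]$, (6) gives $S^h_{t+1}-S^h_t\preceq22E_t$ for $h=h_t$. The matrices of the other scales do not change. If $|x_{t+1}|<B$, then $G_{t+1}\preceq2BI$ by (I1). By (7), for every scale $h$,
$$S^h_{t+1}\preceq I+44(G_{t+1}+\kappa I)\preceq150BI.$$
This completes the induction.

**Primal output.** If $|x|\ge B$, then (I1) gives $\|H\|\le\ln n+|x|\le(1+\varepsilon)|x|$. The returned vector is feasible. It has at most $Tb=\widetilde O(n/\varepsilon^2)$ nonzero entries.

**Dual output.** Otherwise $|x_T|<B$, and (5) holds at time $T$. Fix $i$ and $h$. A step with $h_t=h$ and $\sigma_t(i)\ge h$ has $\alpha_t(i)\ge1/2$, so there are at most $2\kappa/\delta_h$ such steps.

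The scale $h_t$ is uniform given $\rho_t$. Apply the scalar case of Lemma 2.3 to the indicators of these steps. W.h.p., for all $i$ and $h$,
$$\#\{t<T:\sigma_t(i)\ge h\}\le J(4\kappa/\delta_h+2\kappa)\le6J\kappa/\delta_h.$$
Every real $\sigma\le1$ satisfies $\sigma\le\varepsilon+\sum_hh\,\mathbf 1[\sigma\ge h]$. Therefore
$$\sum_{t<T}\sigma_t(i)\le\varepsilon T+14400J^2\kappa B\le2\varepsilon T.$$
With $\bar\rho=\frac1T\sum_t\rho_t$, this says
$$\langle A_i,\bar\rho\rangle\ge1-2\varepsilon c_i=1-2\varepsilon-2\varepsilon\langle A_i,I/n\rangle.$$
Hence $Y$ is feasible and has the stated trace.

**Running time.** We have $T=\widetilde O(\varepsilon^{-2})$ and $\beta_h=\widetilde O(h/\varepsilon)$. Queue $h$ is filled at most $1+\beta_h$ times, with $N_h=b/\delta_h=\widetilde O(n/(h\varepsilon))$ samples each time. By Theorem 3.2 and (2), this costs
$$\widetilde O\Big(\beta_h^{3/2}\big(\sqrt{mN_h}+N_h\big)\frac{\sqrt{nk}}h\Big)=\widetilde O\Big(\frac{n\sqrt{mk}}{\varepsilon^2}+\frac{n^{3/2}\sqrt k}{\varepsilon^3}\Big)\tag{8}$$
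for each of the $J$ scales. The $Tb$ trials also fit within (8).

Each sketch has $p=\widetilde O(kn/\varepsilon^2)$, $D=\widetilde O(1/\varepsilon)$ and $h\ge\varepsilon$, so it costs $\widetilde O(kn^{3/2}/\varepsilon^6)$. There are $T$ sketches. ∎

*Proof of Corollary 4.2.* Compute $\mu=\min_i\max_{j,l}|(Q_i)_{jl}|$ by nested search in time $\widetilde O(\sqrt{mnk})$. Every feasible $x$ satisfies $\sum_ix_i\operatorname{Tr}A_i\le n$, and each $e_i/\operatorname{Tr}A_i$ is feasible. Hence
$$\frac1{nk\mu^2}\le\mathrm{OPT}\le\frac n{\mu^2}.$$

Running Algorithm 3 on the matrices $\lambda A_i$ gives either a primal solution of value $\lambda/(1+\varepsilon)$ or a dual solution of value $\lambda(1+2\varepsilon)/(1-2\varepsilon)$. Widen the interval above by a factor $4$ at each end. By weak duality, its lower end gives a primal answer and its upper end a dual answer. Binary search preserves this property until the ends have ratio at most $1+\varepsilon$. The two values then have ratio $1+O(\varepsilon)$. Rescale $\varepsilon$ by a constant, and stop the algorithm at ten times its expected running time.

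For the query bound, read each factor in the support of $x$ in full and keep it in QRAM. This takes $\widetilde O(kn^2/\varepsilon^2)$ queries. The sketches then need no further queries, and the rest is bounded by (8). ∎

## E Proof of the Lower Bounds

We hide the edges of a graph that cannot be sparsified further, following the general strategy of Apers & de Wolf (2022). Here, recognizing a hidden edge also requires approximate counting.

We use two published facts about bounded-error quantum query complexity $\mathsf Q$.

- For partial Boolean functions, $\mathsf Q(f\circ g)=\Omega(\mathsf Q(f)\mathsf Q(g))$, where $g$ is applied to disjoint blocks (Høyer et al., 2007; Reichardt, 2011).
- Distinguishing $\nu$-bit strings of weights $w$ and $w+\Delta$, both in $[\nu/4,3\nu/4]$, takes $\Omega(\nu/\Delta)$ queries (Nayak & Wu, 1999).

*Proof of Theorem 4.3(a).* **Construction.** Let $\nu$ be the largest power of two with $2\nu\le n$. Let $d$ be the largest power of two with $d\le\min\{\nu/2,\varepsilon^{-2}\}$, and put $\eta=d^{-1/2}$. Then $\varepsilon\le\eta\le1/4$ and $\eta=O(\varepsilon)$.

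Partition $\nu$ vertices into copies of the complete bipartite graph $K_{d,d}$, and sign the edges of each copy by a Hadamard matrix. There are $E=\nu d/2$ edges. For an edge $f=(j,l)$ with sign $s_f$, set $a_f=\sqrt{\nu/2}\,(e_j+s_fe_l)$. Then
$$\Big\|\frac1E\sum_fa_fa_f^{\mathsf T}\Big\|=1+\eta.$$

Let $L^2=200\ln\nu$, let $s$ be the least even integer at least $L\sqrt\nu$, and put $\Delta=\lceil12\eta s\rceil$. Call $z\in\{\pm1\}^\nu$ *light* if its entries sum to $s$, and *heavy* if they sum to $s+2\Delta$.

Give each edge $M=2\lfloor m/4E\rfloor$ strings, of which one is light and the others are heavy. A string $z$ of edge $f$ contributes the two factors
$$\big(a_f,\ \pm(\sqrt\nu/s)\,z\big)\in\mathbb R^{2\nu}.$$
Pad with zero coordinates and duplicate factors to reach the dimensions $n$ and $m$.

**A good solution exists.** Suppose the light strings are independent and uniform. Let $o=\nu^{-1/2}(1,\dots,1)$, and write the scaled light string of $f$ as $o+r_f$ with $r_f\perp o$. Then
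$$\mathbb Er_f=0,\qquad\|r_f\|^2\le\nu/L^2,\qquad\mathbb Er_fr_f^{\mathsf T}\preceq2I/L^2.$$
By Lemma 2.3 and Markov's inequality, with probability at least $0.98$,
$$\Big\|\frac1E\sum_fr_fr_f^{\mathsf T}\Big\|\le\frac12,\qquad\Big\|\frac1E\sum_fr_f\Big\|\le\eta.$$
It follows that $\|\frac1E\sum_f(o+r_f)(o+r_f)^{\mathsf T}\|\le1+\eta$. In the uniform mixture of the light constraints, the two signs cancel the off-diagonal blocks. Thus $\mathrm{OPT}\ge1/(1+\eta)$.

**Every good solution locates many light strings.** Normalize a successful output to a probability distribution. The corresponding mixture of constraints is at most $(1+3\eta)I$.

In direction $(0,o)$, a light constraint contributes $1$ and a heavy one at least $1+48\eta$. So heavy strings have total mass at most $1/16$. Let $p_f$ be the mass of edge $f$. Call $f$ *correct* if its light string carries more than half of $p_f$. Incorrect edges have total mass at most $1/8$.

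The first diagonal block of the mixture is $D+W$. Here $D$ is diagonal with trace $\nu$, and $W_{jl}=\nu s_fp_f/2$ on each edge $f=(j,l)$. Because the graph is bipartite, $D-W$ is similar to $D+W$. Hence
$$\pm W\preceq\Gamma:=(1+3\eta)I-D.$$
The diagonal matrix $\Gamma$ is nonnegative and has trace $3\eta\nu$. Let $U=\{j:\Gamma_{jj}\le24\eta\}$. At most $\nu/8$ vertices lie outside $U$, and each has incident mass $2D_{jj}/\nu\le2/\nu$. So correct edges inside $U$ have total mass at least $1/2$.

The restriction $W_U$ of $W$ to $U$ has norm at most $24\eta$. Therefore
$$\sum_{f\subseteq U}p_f^2=\frac2{\nu^2}\|W_U\|_F^2\le\frac{2(24\eta)^2}\nu=\frac{576}E.$$
By Cauchy–Schwarz, at least $E/2304$ edges are correct.

**Reduction.** Take any $E$ groups of $M$ strings, each with one light string and all others heavy. Randomly permute the groups, the strings within each group, and the coordinates within each string. This produces a uniformly random instance, independent of the permutation of the groups.

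Run the solver and guess the string of largest mass in each group. For each original group, the guess is right with probability at least $0.65/2304>1/4000$. By symmetry, each wrong guess has probability at most $1/(M-1)$. For large $C$, a plurality vote over $O(\log m)$ repetitions finds all the light strings with probability at least $2/3$.

We can then compute the parity of the number of groups whose light string lies in the first half. This function composes parity on $E$ bits, a search problem of complexity $\Omega(\sqrt M)$, and the counting problem above. Its query complexity is
$$\Omega\Big(E\sqrt M\cdot\frac\nu\Delta\Big)=\Omega\Big(\frac{n\sqrt m}{\varepsilon^2\sqrt{\log n}}\Big).$$
Dividing by the number of repetitions proves (a). ∎

*Proof of Theorem 4.3(b) and (c).* Let $\nu=\lfloor n/2\rfloor$. A factor of *type* $j\in[\nu]$ has a $1$ in position $(j,1)$, entries from $\{0,10\sqrt n\}$ in its last $\nu$ rows, and zeros elsewhere. Call it *clean* if those rows vanish, and *spoiled* otherwise. Since $\sum_ix_i\operatorname{Tr}A_i\le n$, a feasible $x$ puts total weight at most $1/100$ on spoiled factors.

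For (b), take $M=2\lfloor m/2\nu\rfloor$ factors of each type. One is clean, and each of the others has a single large entry. Then $\mathrm{OPT}\ge\nu$, and a feasible $x$ gives each clean factor weight at most $1$. A solution of value at least $3\nu/4$ therefore gives weight above $1/100$ to at least $\nu/2$ clean factors. Each of these has the largest weight in its group. The reduction in (a) applies, with search on $\nu k$ bits in place of counting. It gives the bound $\widetilde\Omega(\nu\sqrt M\sqrt{\nu k})=\widetilde\Omega(n\sqrt{mk})$.

For (c), let all factors have type $1$. Then $\mathrm{OPT}\ge1$ if some factor is clean, and $\mathrm{OPT}\le1/100$ otherwise. The solver therefore evaluates a depth-two AND–OR tree on $m\nu k$ bits, which has linear randomized query complexity. ∎
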